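# Brick-Wall Noise Is Optimal for Two-Dimensional Data Publication at Every Sufficiently Fine Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data vector is published with additive noise of variance σ² per attribute. An attacker without side information subtracts a guess of the noise, and succeeds if every attribute is recovered within ε. For two attributes, Sun *et al.* proposed uniform noise on a disc, by an argument that concerns the limit ε → 0. We study the problem at positive ε. For two attributes, we determine the infimum of the disclosure probability exactly whenever ε/σ is below an absolute constant, which we do not compute. It is approached by smoothing a discrete law carried by staggered columns of points, called brick walls. For every ε, the disc is strictly suboptimal, and brick-wall noise is optimal up to an extra variance of ε²/8. For N attributes and fixed ε/σ, we determine the infimum within a factor O(√N). When ε ≤ σ, uniform noise on a ball is worse by a factor exponential in N.**

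***Index Terms*—Data privacy, noise adding mechanism, concentration function, optimal distribution, square packing.**

## I. Introduction

Records often contain several related measurements, such as weight and blood pressure. Noise added before publication protects these values but reduces their usefulness. A publisher therefore wants the noise that gives the most protection for a given variance.

Sun *et al.* [1] measure protection by (ε, δ)-multi-dimensional data privacy (MDDP), where δ is the probability that all attributes are estimated within ε. Their main design result [1, Theorem 5] states that the uniform law on the disc of radius 2σ is optimal for two attributes. Its proof excludes a fixed density that is better for all small ε at once, and thus compares peak densities. It does not find the best noise for a given ε > 0.

Two difficulties arise at positive ε. 1) The noise can exploit the size of the attacker's window, which leads to a packing problem with an arithmetic answer. 2) A good arrangement can stagger its rows or its columns. An exact converse must be tight for both choices and must rule out every combination of them.

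Let $\delta_N^*$ be the infimum of the disclosure probability for N attributes, in the model of [1, Theorem 5]. Our contributions are as follows.

- For all sufficiently small ε/σ, we prove (Theorem 2) that
$$\delta_2^*=\max_{w>0}\frac{w-\sigma^2/(2\varepsilon^2)}{\max_{t}\sum_{i\in\mathbb Z}\sum_{m\ge0}\left(w-(t+i)^2-\frac{m(m+1)}4\right)_+},$$
and we identify an extremal noise. In particular, $1/\delta_2^*=\pi\sigma^2/\varepsilon^2+\pi/8+o(1)$ as ε/σ → 0.
- For every ε, we show that this noise is optimal up to an extra variance of ε²/8, and that the disc is not optimal (Theorem 1).
- For fixed ε/σ, we find the exact exponential rate of $\delta_N^*$ as N grows (Theorem 3).

Section II discusses earlier work and Section III formulates the problem. Sections IV and V treat two and many attributes, respectively. Section VI gives numerical values and Section VII concludes.

## II. Related Works

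The scalar privacy criterion is due to He *et al.* [2]. Uniform noise was derived for it in [3], extended to the plane in [1], and later used in unpredictable control [4]. These optimality arguments let the accuracy tend to zero. Pääkkönen [5] finds optimal noise for exact guessing of an integer-valued scalar.

In probability theory, δ is Lévy's concentration function. Lévy [6] found its sharp lower bound in terms of the variance on the line, and Foley, Hill and Spruill [7] extended it to convex costs. The scalar problem is therefore classical.

A standard device, used on the line in [8], is to add an independent variable uniform on the window and then bound the resulting density. In the plane, this device and the disc give
$$\pi\sigma^2/\varepsilon^2\le1/\delta_2^*\le\pi\sigma^2/\varepsilon^2+\pi/3\qquad(\varepsilon\le\sqrt2\sigma).$$
We know of no sharper earlier bounds, and of no exact planar analogue of Lévy's inequality.

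Disc packings of least second moment were studied in [9], [10]. Our converse uses the usual duality between fractional packing and covering [11], quadratic B-splines and Marsden's identity [12], and van der Corput's estimate [13]. Section V uses the product argument for fractional packings [11] and the theta-function count of lattice points [14]. A related scalar extremal property of the discrete Gaussian appears in [15].

## III. Preliminaries and Problem Formulation

### A. Attack Model

The publisher releases $x^+=x+\theta\in\mathbb R^N$. As in [1, Theorem 5], the attacker knows only $x^+$ and the law of θ, and outputs $x^+-z$ for a guess z of the noise. Our lower bounds also hold against attackers who know the data correlation, since they may ignore it. The upper bounds concern the stated model.

### B. Privacy Definition

*Definition 1 (**Disclosure probability** [1]):* The mechanism has (ε, δ)-MDDP with
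$$\delta(\theta)=\sup_z\Pr\{\|\theta-z\|_\infty\le\varepsilon\}.$$

We write $\delta^\circ(\theta)$ for the same quantity with strict inequality. The two agree when θ has a density.

### C. Problem of Interest

We seek
$$\delta_N^*=\inf\{\delta(\theta):\ \theta\text{ has a density},\ \mathrm E\theta_i=0,\ \mathrm{Var}\,\theta_i=\sigma^2\text{ for all }i\}.\tag{1}$$

*Lemma 1:* $\delta_N^*$ equals the infimum of $\delta^\circ(\theta)$ over all laws with $\mathrm E|\theta|^2\le N\sigma^2$, where $|\cdot|$ is the Euclidean norm.

*Proof:* One inequality is immediate. For the other, take such a θ and $\kappa\in(0,1)$. Replace θ by 0 with probability κ, apply a uniformly random signed permutation of the coordinates, and multiply by $1+\kappa/2$. The result has $\delta\le\delta^\circ(\theta)+\kappa$, mean zero, and covariance $\sigma_1^2I$ with $\sigma_1<\sigma$. Adding independent Gaussian noise of covariance $(\sigma^2-\sigma_1^2)I$ makes it feasible in (1) and does not increase δ. ■

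From now on we take 2ε as the unit of length, so that the variance is
$$v=\sigma^2/(4\varepsilon^2).$$

*Definition 2 (**Packing measure**):* A packing measure is a finite Borel measure that gives mass at most 1 to every open axis-parallel unit cube.

The law of θ divided by $\delta^\circ(\theta)$ is a packing measure. Hence, if $\int(w-|z|^2)_+\,d\mu\le K$ for all packing measures μ, then
$$\delta_N^*\ge(w-Nv)/K.\tag{2}$$

## IV. Two-Dimensional Data Publication

In this section (x, y) denotes a point of the plane, and $f(x,y)=(w-x^2-y^2)_+$.

### A. Privacy Analysis for Brick-Wall Noise

Put $u_m=m(m+1)/4$ and
$$\varphi(U)=\sum_{m\ge0}(U-u_m)_+=\max_{n\in\mathbb Z_{\ge0}}\Big(nU-\frac{n(n^2-1)}{12}\Big).$$
A run of n unit-spaced points $y_j$ with midpoint z satisfies
$$\sum_j(U-y_j^2)=nU-\frac{n(n^2-1)}{12}-nz^2\le\varphi(U)-nz^2.\tag{3}$$

*Definition 3 (**Brick wall**):* A brick wall is a finite set made of vertical runs of unit-spaced points. There is at most one run at each abscissa in $t+\mathbb Z$, for some t, and each run is centered on the horizontal axis.

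An open unit square contains at most one point of a wall. Define
$$\Phi(w,t)=\sum_{i\in\mathbb Z}\varphi(w-(t+i)^2),\qquad F(w)=\max_t\Phi(w,t),\qquad \beta(v)=\sup_{w>0}\frac{w-2v}{F(w)}.$$
By (3), F(w) is the maximum of $\sum_{z\in W}(w-|z|^2)$ over walls W.

Let V(n) be the least value of $\sum_{z\in W}|z|^2$ over n-point walls, and let $\bar V$ be its greatest convex minorant on $[0,\infty)$. Since $V(0)=V(1)=0$ and $V(n)/n\to\infty$, there is M > 1 with $\bar V(M)=2vM$. The point $(M,\bar V(M))$ is a convex combination of two points $(n_1,V(n_1))$ and $(n_2,V(n_2))$.

*Definition 4 (**Brick-wall noise**):* Take the same convex combination of the counting measures of two minimizing walls of sizes $n_1,n_2$, and divide it by M. Brick-wall noise is a sample from this law followed by a uniformly random signed permutation of the coordinates.

This noise has mean zero, covariance vI, and $\delta^\circ\le1/M$.

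*Theorem 1 (**Every accuracy**):* Let $G(w)=\sum_{m,n\ge0}(w-u_m-u_n)_+$. For every v > 0,
$$\beta\Big(v+\frac1{32}\Big)\le\sup_{w>0}\frac{w-2v}{G(w)}\le\delta_2^*\le\beta(v)=\frac1M.\tag{4}$$
Moreover, uniform noise on the disc of radius 2σ has $\delta>\delta_2^*$.

*Proof:* We have $F(w)\ge wM-\bar V(M)=M(w-2v)$, with equality when w is a supporting slope of $\bar V$ at M. So the supremum defining β is attained and equals 1/M. Lemma 1 gives $\delta_2^*\le\beta(v)$.

Let $a_m(x)=\Pr\{|x+Z|<m/2\}$, with Z uniform on $[-1/4,1/4]$. For any packing measure μ,
$$\int a_m(x)a_n(y)\,d\mu\le mn,$$
because almost every translate of an m × n rectangle is covered, up to a μ-null set, by mn open unit squares.

Put $m(s)=\#\{m\ge0:u_m\le s\}$. The function
$$\int_0^\infty(1-a_{m(s)}(x))\,ds=\sum_{m\ge1}\frac m2(1-a_m(x))$$
is the linear interpolant of $x^2-1/16$ at the odd multiples of 1/4, so it is at most $x^2$. Since $ab\ge(a+b-1)_+$ on $[0,1]^2$,
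$$f(x,y)\le\int_0^wa_{m(s)}(x)\,a_{m(w-s)}(y)\,ds.$$
Therefore $\int f\,d\mu\le\int_0^wm(s)m(w-s)\,ds=G(w)$. The numbers $(i+1/4)^2-1/16$, $i\in\mathbb Z$, enumerate the $u_m$. Thus $G(w)=\Phi(w+1/16,1/4)\le F(w+1/16)$, and (2) gives (4).

Averaging (3) over shifts gives $\varphi(L^2)\ge4L^3/3$, strictly for $0<L<1/2$. Hence $F(w)\ge\int\varphi(w-x^2)\,dx>\pi w^2/2$, and so $\beta(v)<1/(4\pi v)$. For $v\ge1/8$ the disc has $\delta=1/(4\pi v)$.

For $v<1/8$ the disc has $\delta\ge\min\{1,1/(16v)\}>1-4v$. The law with mass 4v at each of $(0,\pm1/2)$ and the rest at the origin shows that $\delta_2^*\le1-4v$. ■

*Remark 1:* An increase of 1/32 in v is an increase of ε²/8 in σ². With this extra variance, brick-wall noise is at least as private as any noise of variance σ².

### B. Tools for the Exact Converse

We aim to prove $\int f\,d\mu\le F(w)$ for large w. Write
$$w=R^2,\qquad L=L(x)=\sqrt{w-x^2},\qquad \ell(\xi)=\sqrt{1-\xi^2},\qquad \eta=10^{-3}.$$
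Throughout, R is sufficiently large, and o(·) refers to R → ∞, uniformly in x and y. Derivatives are weak derivatives, and statements about them hold almost everywhere. For a continuous function h, let ‖h‖ be the largest of the sup norms of $h,h_x,h_y,h_{xy}$, and put
$$Qh(x,y)=\sum_{i,j\ge0}h(x+i,y+j).$$

*Lemma 2:* Let h be compactly supported and even in each variable, with ‖h‖ < ∞. Suppose that:

- $\sum_{j\in\mathbb Z}h(x,y+j)$ does not depend on y;
- $\sum_{i\in\mathbb Z}h(x+i,y)$ does not depend on x;
- $(Qh)_{xy}\ge0$ for x, y > 0.

Then $\int h\,d\mu\le\iint h\,dx\,dy$ for every packing measure μ.

*Proof:* Let $\nu(x,y)=(Qh)_{xy}(x+\frac12,y+\frac12)$. The function $h_{xy}$ is odd in x, and its sum along each row $x+\mathbb Z$ vanishes. Hence
$$\sum_{i\ge0}h_{xy}(-x+i+\tfrac12,\cdot)=-\sum_{i\ge0}h_{xy}(x-i-\tfrac12,\cdot)=\sum_{i\ge0}h_{xy}(x+i+\tfrac12,\cdot).$$
So ν is even in x, and likewise in y. Thus ν ≥ 0 on the whole plane. By telescoping, the integral of ν over the unit square centered at z is h(z). Tonelli's theorem gives $\int h\,d\mu\le\iint\nu=\iint h$. ■

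After normalization, ν is a random guess for the attacker. We will construct a suitable h ≥ f, starting with a smoothing of f.

Let $J=\lfloor\eta R\rfloor$ and $J'=\lceil R/\sqrt2\rceil+2$. The knots $t_{-n}<\dots<t_n$ are the multiples of 1/2 in $[-J,J]$ together with the multiples of η in $J\le|x|\le J'$. Set $t_{\pm(n+1)}=t_{\pm n}$. For $x\in[t_k,t_{k+1}]$, $-n\le k<n$, define a random pair
$$(A,B)=\begin{cases}(t_{k-1},t_k)&\text{with probability }\dfrac{(t_{k+1}-x)^2}{(t_{k+1}-t_k)(t_{k+1}-t_{k-1})},\\[2mm](t_{k+1},t_{k+2})&\text{with probability }\dfrac{(x-t_k)^2}{(t_{k+1}-t_k)(t_{k+2}-t_k)},\\[2mm](t_k,t_{k+1})&\text{otherwise.}\end{cases}$$
For $|x|\ge J'$ put A = B = x. The probabilities are quadratic B-splines, whose derivatives are uniformly Lipschitz on $(-J',J')$. For all real t,
$$\mathrm E(A-t)(B-t)=(x-t)^2,\tag{5}$$
since both sides are monic quadratics that agree at $t_k$ and $t_{k+1}$. This is Marsden's identity. Also $(A-t)(B-t)\ge0$ whenever $t\in\frac12\mathbb Z$.

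Let S(x) = AB. Then S(x) ≥ 0 and $\mathrm ES(x)=x^2$. Where the nearby knot spacings are at most d, we have $|S(x)-x^2|\le3d|x|+1$. Hence $|S(x)-x^2|\le3\eta R$ for all x. With S′ an independent copy of S, define
$$g(x,y)=\mathrm E\big(w-S(x)-S'(y)\big)_+,\qquad c_0(x,y)=\varphi(w-x^2)-\sum_{j\in\mathbb Z}g(x,y+j).$$
We call $\{|w-x^2-y^2|\le6\eta R\}$ the *band*. Put $\tau_k=t_kt_{k+1}$, and let $\Lambda_k$ be the hat function on $[t_{k-1},t_{k+1}]$ with value 1 at $t_k$.

*Lemma 3:* The following hold.

(a) $f\le g\le f+6\eta R$, and g = f outside the band.

(b) $|g_x|\le2|x|$, and $0\le g_{xy}=O(R)$ for x, y > 0. Moreover, $g_{xy}\ge R$ if $y>J'$ and, for some k ≥ 1, $\Lambda_k(x)\ge1/2$ and $\tau_{k-1}<w-y^2<\tau_k\le w/2$.

(c) $c_0\ge0$, and $c_0=0$ for $|x|\ge(1-\eta^2/4)R$.

*Proof:* (a) This follows from Jensen's inequality and the bound on $|S(x)-x^2|$.

(b) Let $P_s(x)=\Pr\{S(x)\le s\}$ for x ≥ 0. For $s\in[\tau_{k-1},\tau_k)$ with 1 ≤ k ≤ n, this is a Lipschitz function $\alpha_k$ with
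$$-\alpha_k'=2\Lambda_k/(t_{k+1}-t_{k-1}).$$
For $s\ge\tau_n$ it is the indicator of $x^2\le s$. So each $P_s$ is nonincreasing, and
$$\int_0^\infty(1-P_s(x))\,ds=x^2,\qquad g(x,y)=\int_0^wP_s(x)P_{w-s}(y)\,ds.$$
This gives $|g_x|\le2|x|$. Splitting the second integral at $w/2<\tau_n$ gives $g(x,y)=g_1(x,y)+g_1(y,x)$, where
$$g_1(x,y)=\sum_k\alpha_k(x)\gamma_k(y),\qquad\gamma_k(y)=\int_{[\tau_{k-1},\tau_k)\cap[0,w/2]}P_{w-s}(y)\,ds.$$
Here $0\le-\gamma_k'(y)\le2y$, and at most two $\alpha_k'$ are nonzero at any x. Hence $0\le g_{xy}=O(R)$. Under the final conditions of (b), $-\alpha_k'(x)\ge1$ and $-\gamma_k'(y)=2y\ge R$.

(c) We distinguish two cases.

1) $|x|\ge J'$. Put $U=w-x^2$. The column sum of g is $\sum_j\mathrm E(U-S(y+j))_+$. It is convex in U and vanishes for U ≤ 0. Since φ is affine between consecutive $u_m$, it suffices to treat $U=u_m=ab$, where m ≥ 1, $a=m/2$ and $b=(m+1)/2$.

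We have $S(y)\le U$ for $|y|\le a$, and $S(y)\ge U$ for $|y|\ge b$. For $a\le y\le b$, use
$$U-AB=m(A-b)(B-b)-(m+1)(A-a)(B-a).$$
Both products are nonnegative, so $(U-AB)_+\le m(A-b)(B-b)$. If b ≤ J, one of the products always vanishes and equality holds. By (5),
$$\mathrm E(U-S(y))_+\le q(y):=\begin{cases}U-y^2,&|y|\le a,\\m(b-|y|)^2,&a\le|y|\le b,\\0,&|y|\ge b,\end{cases}$$
with equality if b ≤ J.

The function q is $C^1$, and $\sum_jq''(y+j)=-2m+2m=0$. So $\sum_jq(y+j)$ is constant. Evaluating at $y=(m-1)/2$ shows that the constant is φ(U). This proves $c_0\ge0$.

The only values of S up to $J(J-1/2)$ are the $u_m$. In that range the column sum is therefore also affine between consecutive $u_m$. Hence $c_0=0$ for $U\le J(J-1/2)$, which covers $|x|\ge(1-\eta^2/4)R$.

2) $|x|<J'$. Now L ≥ 0.7R, so at most two points of the column lie in the band. If none does, (3) gives $c_0\ge0$.

Otherwise take the run on which f > 0, and form a second run by adding or deleting a band point at one end. Both runs have at least R points, their midpoints differ by 1/2, and their sums in (3) differ by at most 6ηR. One midpoint has absolute value at least 1/4, so
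$$\sum_jf(x,y+j)\le\varphi(L^2)-R/16+6\eta R.$$
By (a), $c_0\ge R/16-18\eta R>0$. ■

Next we average the slack $c_0$. Van der Corput's estimate [13, Theorem 2.2] states that, if $|\psi''|\asymp\kappa$ on an interval of length Y ≥ 1, then the sum of $e^{2\pi\mathrm i\psi(j)}$ over its integers is $O(Y\kappa^{1/2}+\kappa^{-1/2})$. For a fixed closed interval $I\subset(-1,1)$, we have $|L''|\asymp1/R$ on RI. Weyl's criterion, applied on subintervals, gives the following fact.

**(E)** The points $\big((x+i)/R,\ L(x+i)\bmod1\big)$ with $(x+i)/R\in I$, each weighted by 1/R, converge weakly to Lebesgue measure on $I\times\mathbb R/\mathbb Z$. The convergence is uniform in x and over bounded equicontinuous families of test functions.

*Definition 5 (**Slow family**):* Let $\bar k$ be bounded and uniformly continuous on $\mathbb R^2$. A family of functions $k=k_R$ is slow with profile $\bar k$ if $k(x,y)-\bar k(x/R,y/R)$, $k_x$, $k_y$ and $k_{xy}$ all tend to zero in sup norm.

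Sums and products of slow families are slow. So is the reciprocal, if the profile has a positive lower bound.

*Lemma 4:* We have $\|c_0\|=O(R)$. The family
$$C(x,y)=R^{-2}\sum_{i\ge0}c_0(x+i,y)$$
is slow with profile $(\xi,\zeta)\mapsto\int_\xi^\infty\bar c$. Here $\bar c$ vanishes outside (−1, 1), satisfies $0\le\bar c\le\ell/8$ inside, and is at least 1/10 on $[-1/2,1/2]$.

*Proof:* i) *Size.* Let $b_2(t)=\{t\}^2-\{t\}+1/6$ be the periodic Bernoulli function. The Euler–Maclaurin formula gives
$$\sum_j(L^2-(y+j)^2)_+=\tfrac43L^3-L\sum_\pm b_2(L\pm y)+O(1).\tag{6}$$
Replacing $(L^2,y)$ by $(L^2+1/16,1/4)$ yields
$$\varphi(L^2)=\tfrac43L^3+\tfrac18L-L\sum_\pm b_2(L\pm\tfrac14)+O(1).\tag{7}$$
Also $\varphi'(L^2)=2L+O(1)$.

By Lemma 3(c), we may assume L ≥ ηR/2. Then each column has O(1) points in the band, and at these points $g,g_x,g_y,g_{xy}$ are O(R). The other nonzero terms equal $w-x^2-(y+j)^2$, over a run of length 2L + O(1) and midpoint O(1). Summing these terms and their derivatives gives $\|c_0\|=O(R)$.

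ii) *Values.* Call ξ exceptional if $|\xi|$ or $\ell(\xi)$ lies in $\{0,\eta,1/\sqrt2\}$. Columns with $\xi=x/R$ within κ of an exceptional value contribute O(κ) to C and its derivatives. It remains to treat a fixed closed interval I without exceptional values. Constants may now depend on I.

Let d(ξ) be 1/2, η or 0 according as $|\xi|<\eta$, $\eta<|\xi|<1/\sqrt2$ or $|\xi|>1/\sqrt2$. This is the knot spacing near x. Put $X=(A+B)/2-x$. Within I, the law of X depends only on x mod 1. By (5),
$$\mathrm EX=0,\qquad\mathrm EX^2=d(\xi)^2/4,\qquad S(x)=x^2+2xX+O(1).$$
Define Y in the same way at an ordinate $y+j=\pm L+z$ with z = O(1), where the spacing is d(ℓ). Then
$$w-S(x)-S'(y+j)=\mp2L(z+Z_\pm)+O(1),\qquad Z_\pm=Y\pm(\xi/\ell)X.\tag{8}$$
At this point, therefore, $g-f=L\psi_\pm(z)+O(1)$, where $\psi_\pm(z)=\mathrm E|z+Z_\pm|-|z|$. This function has bounded support and integral $\mathrm EZ_\pm^2$. With (6) and (7), we obtain $c_0=L\Gamma+O(1)$, where
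$$\Gamma=\frac18+\sum_\pm\Big[b_2(L\pm y)-b_2(L\pm\tfrac14)-\sum_j\psi_\pm(y+j\mp L)\Big].$$

For fixed x and y mod 1, Γ is a uniformly Lipschitz function of $(\xi,L\bmod1)$. Its mean over L mod 1 is $\bar c(\xi)/\ell$, where
$$\bar c(\xi)=\frac\ell8-\frac{\ell^2d(\ell)^2+\xi^2d(\xi)^2}{2\ell}.$$
This function has the stated bounds. Applying (E) and letting κ → 0 gives $C(x,y)=\int_{x/R}^\infty\bar c+o(1)$.

iii) *Derivatives.* Let ∂ be $\partial_x$, $\partial_y$ or $\partial_x\partial_y$. Fix a square of side ρ < 1 with a corner at (x, y). We bound the oscillation of ∂C on this square.

The function g is a sum of terms $p_1(x)p_2(y)(w-s_1-s_2)_+$. Here either $p_1$ is a B-spline and $s_1$ is a constant, or $p_1=1$ and $s_1=x^2$; the same holds for $p_2,s_2$. Call an index i with $(x+i)/R\in I$ *bad* if, on the square translated by (i, 0), the argument of some positive part occurring in $c_0$ changes sign. This includes the positive parts in φ.

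Each such argument varies by O(ρR) on the square. By (8) and $\sqrt{u_m}=m/2+1/4+O(1/m)$, a bad index has L(x + i) within O(ρ + 1/R), modulo 1, of one of the numbers
$$\pm\tfrac14,\qquad\pm\big(y+Y\pm(\xi/\ell)X\big).$$
Here X and Y range over O(1) values determined by x and y mod 1. By (E), there are at most $(O(\rho)+o(1))R$ bad indices. Each has $\partial c_0=O(R)$ by step i).

For the other indices, $\partial c_0$ is O(R)-Lipschitz on the translated square, for three reasons:

- $\varphi(w-x^2)$ is a quadratic there, with leading coefficient O(R).
- Each of the O(R) nonzero terms that avoid the band has second derivatives O(1).
- The O(1) remaining terms are products of weights with Lipschitz derivatives and a polynomial that is O(R) together with its derivatives.

So ∂C oscillates by at most $O(\kappa)+O_\kappa(\rho)+o(1)$ on the square. Its mean over the square is an averaged difference quotient of C, which is o(1) by step ii). Let R → ∞, then ρ → 0, then κ → 0. ■

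*Lemma 5:* For each $r_0<1$ there is $\kappa_0>0$ such that, for large R, $(Qg)_{xy}\ge\kappa_0R^2$ whenever x, y > 0 and $x^2+y^2\le r_0^2R^2$.

*Proof:* By compactness, there are finitely many closed arcs of the unit circle, free of exceptional abscissas, with the following property. For each such (x, y), one of them lies in the quadrant above and to the right of (x/R, y/R), at a distance from its sides that is bounded below. Since g is symmetric, we may assume that this arc lies over an interval $I\subset(0,1/\sqrt2)$.

For $x'=x+i=R\xi$ with ξ in I, let $t_k$ be the nearest knot, with ties resolved to the left. Then $\Lambda_k(x')\ge1/2$. By Lemma 3(b), $g_{xy}(x',\cdot)\ge R$ on an interval with endpoints
$$L(x')-\frac{\xi}{\ell}\Big(t_k-x'\pm\frac{d(\xi)}2\Big)+o(1).$$
Its length is bounded below, and $t_k-x'$ does not depend on i. By (E), a fixed positive proportion of these intervals contain a point y + j, necessarily with j ≥ 0. All other terms of $(Qg)_{xy}$ are nonnegative. ■

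### C. Optimal Noise Design

*Theorem 2 (**Exact optimum**):* There is an absolute constant $v_0$ such that
$$\delta_2^*=\beta(v)\qquad\text{for all }v=\sigma^2/(4\varepsilon^2)\ge v_0.$$
In this range brick-wall noise minimizes $\delta^\circ$, and its smoothings from Lemma 1 approach the infimum (1). As ε/σ → 0,
$$1/\delta_2^*=\pi\sigma^2/\varepsilon^2+\pi/8+o(1).\tag{9}$$

*Proof:* We add to g a nonnegative function that uses up the slack of every row and column exactly. Write $k^{\mathsf T}(x,y)=k(y,x)$ and
$$\Sigma_1k=R^{-2}\sum_{i\in\mathbb Z}k(x+i,y),\qquad\Sigma_2k=R^{-2}\sum_{j\in\mathbb Z}k(x,y+j).$$

i) *Balancing the totals.* We have
$$R^2\Sigma_1c_0=\Phi(w,x)-\sum_{i,j}g(x+i,y+j).$$
By Lemma 4, $\Sigma_1c_0$ is slow with a constant profile. Subtracting its transpose shows that $R^{-2}(\Phi(w,x)-\Phi(w,y))$ is slow with profile 0. Thus the even, 1-periodic function $D=F(w)-\Phi(w,\cdot)\ge0$ satisfies
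$$D=o(R^2),\qquad D'=o(R^2).\tag{10}$$

Let $K=\lfloor R/2\rfloor$ and $\omega(x)=K^{-1}(1-|x|/K)_+$, so that $\sum_i\omega(x+i)=1$. Put
$$c=c_0+D(x)\omega(x),\qquad r=c^{\mathsf T}.$$
Since $\|D\omega\|=o(R)$, Lemmas 3(c) and 4 also hold for c. The function c is 1-periodic in y, and r is 1-periodic in x. Moreover,
$$\Sigma_1c=\Sigma_2r=R^{-2}\Big(F(w)-\sum_{i,j}g(x+i,y+j)\Big).\tag{11}$$

ii) *A summation rule.* If k is slow, then $R^{-2}\sum_{i\ge0}(kc)(x+i,y)$ is slow with profile $\int_\xi^\infty\bar k(\xi',\zeta)\bar c(\xi')\,d\xi'$.

Indeed, there are O(R) nonzero terms and ‖c‖ = O(R), so the terms in which k is differentiated contribute o(1). In the other terms, approximate k uniformly by a step function of i with a bounded number of steps, and apply Lemma 4 to each step. The same rule holds for sums over all i, and for sums against r in the y-direction.

iii) *Matching outer columns with inner rows.* Fix smooth even functions $\chi_0,\chi_1,\chi_2$ with values in [0, 1] such that:

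- $\chi_0=1$ on $[-2/3,2/3]$ and $\chi_0=0$ outside $[-0.7,0.7]$;
- $\chi_0+\chi_1=1$ for $|\xi|\le1-\eta^2/4$, and $\chi_1=0$ for $|\xi|\ge1-\eta^2/8$;
- $\chi_2=1$ on $[-1/2,1/2]$ and $\chi_2=0$ outside $[-0.6,0.6]$.

Extend ℓ from $|\xi|\le1-\eta^2/8$ to a smooth, even, eventually constant function $\tilde\ell$ with values in (0, 1]. Put
$$\chi(x,y)=\chi_2\Big(\frac{y}{R\,\tilde\ell(x/R)}\Big),\qquad k_1=\frac{\chi_1(x/R)\,\chi}{\Sigma_2(\chi r)},\qquad\lambda=\Sigma_1(k_1c).$$
The denominator has profile at least $\tilde\ell/10$. So $k_1$ and λ are slow and nonnegative, and
$$\Sigma_2(k_1r)=\chi_1(x/R).\tag{12}$$
The profile of λ is at most $\int\chi_1\cdot(10/\ell)(\ell/8)\le5/6$. Also, λ vanishes for $|y|\ge0.45R$, since $0.6\,\ell(2/3)<0.45$. Therefore
$$p:=\chi_0(y/R)-\lambda\ \ge\ \chi_0(y/R)/7.$$
The function p is 1-periodic in x and vanishes for $|y|\ge0.7R$.

iv) *Matching the remainder.* Let $T=\Sigma_2(pr)$. It is slow, is 1-periodic in both variables, and has a constant profile of at least 1/70. By periodicity and (12),
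$$\Sigma_2(\lambda r)=\Sigma_1\Sigma_2(k_1cr)=\Sigma_1(\chi_1(x/R)c).$$
Hence
$$T=\Sigma_2r-\Sigma_2(\chi_1(y/R)r)-\Sigma_1(\chi_1(x/R)c),$$
and (11) shows that $T=T^{\mathsf T}$. Define
$$k=k_1+k_1^{\mathsf T}+pp^{\mathsf T}/T,\qquad e=R^{-2}kcr,\qquad h=g+e.$$
The family k is slow, nonnegative, symmetric, and even in each variable. Since $2(0.7)^2<1$, the choice of cutoffs puts its support in a centered disc of radius $r_0R$, for a fixed $r_0<1$. Furthermore,
$$\Sigma_2(kr)=\chi_1(x/R)+\lambda^{\mathsf T}+p^{\mathsf T}=\chi_1(x/R)+\chi_0(x/R),$$
which equals 1 wherever c ≠ 0. So $\sum_je(x,y+j)=c(x,y)$, and
$$\sum_jh(x,y+j)=\varphi(w-x^2)+D(x)\omega(x).\tag{13}$$
This does not depend on y. By symmetry, the row sums of h do not depend on x.

v) *Positivity.* Since r is 1-periodic in x,
$$R^{-2}Qe(x,y)=R^{-2}\sum_{j\ge0}r(x,y+j)\Big[R^{-2}\sum_{i\ge0}(kc)(x+i,y+j)\Big].$$
Two applications of step ii) show that this family is slow. Thus $(Qe)_{xy}=o(R^2)$.

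Let x, y > 0. Inside the disc of radius $r_0R$, Lemma 5 now gives $(Qh)_{xy}\ge0$. Outside that disc Qe vanishes, and Lemma 3(b) gives the same inequality.

vi) *Conclusion.* Lemma 2 applies to h ≥ f. By (13), there is an absolute constant $w_0$ such that, for $w\ge w_0$ and every packing measure μ,
$$\int f\,d\mu\le\iint h=\int_0^1\big(\Phi(w,t)+D(t)\big)\,dt=F(w).\tag{14}$$
The maximizer in the definition of β(v) exceeds 2v. So (2) gives $\delta_2^*\ge\beta(v)$ for $v\ge v_0:=w_0/2$, and Theorem 1 gives equality.

Finally, (10), (7) and (E) yield
$$F(w)=\int\varphi(w-x^2)\,dx+o(w)=\frac\pi2\Big(w+\frac1{16}+o(1)\Big)^2.$$
Minimizing $F(w)/(w-2v)$ over w > 2v gives $1/\beta(v)=4\pi v+\pi/8+o(1)$, which is (9). ■

*Remark 2:* Inequality (14) applies to the counting measure of the centers of any packing of axis-parallel unit squares. So, for every sufficiently large n at which $\bar V$ has a vertex, a brick wall has the least second moment among all packings of n such squares. There are infinitely many such n. For them, this solves the square analogue of the problem in [9], [10].

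## V. High-Dimensional Data Publication

By (9), the relative gain over the disc is about $\varepsilon^2/(8\sigma^2)$ at fine accuracy. With many attributes, the gain over uniform noise is much larger.

Choose λ > 0 so that the law $e^{-\lambda j^2}/\vartheta$ on $\mathbb Z$ has variance v, where $\vartheta=\sum_je^{-\lambda j^2}$. Its entropy is $H(v)=\lambda v+\log\vartheta$.

*Theorem 3:* For each v > 0 there is a constant $C_v$ such that, for all N ≥ 1,
$$e^{-NH(v)}\le\delta_N^*\le C_v\sqrt N\,e^{-NH(v)}.$$

*Proof:* We claim that every packing measure on $\mathbb R^N$ satisfies
$$\int e^{-\lambda|z|^2}d\mu\le\vartheta^N.\tag{15}$$

Let N = 1, and let q be the quantile function of μ on $(0,\mu(\mathbb R))$. If $s'>s+1$, then $[q(s),q(s')]$ has mass greater than 1, and hence length at least 1. Thus $q(s+1)\ge q(s)+1$ for almost every s. So μ is an average of counting measures of 1-separated sets $\{q(s+j)\}_j$, with $s\in(0,1)$.

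The points of such a set can be moved toward the origin until they lie at distinct points of one translate $t+\mathbb Z$. By Poisson summation, $\sum_je^{-\lambda(t+j)^2}$ has positive Fourier coefficients, so it is at most ϑ. This proves (15) for N = 1.

For N > 1, the scalar case shows that $\Omega\mapsto\vartheta^{-1}\int_{\Omega\times\mathbb R}e^{-\lambda z_N^2}d\mu$ is a packing measure on $\mathbb R^{N-1}$. Induction gives (15). By Jensen's inequality,
$$\delta^\circ(\theta)\,\vartheta^N\ge\mathrm Ee^{-\lambda|\theta|^2}\ge e^{-\lambda Nv},$$
which is the lower bound.

For the upper bound, let $n=\lfloor Nv\rfloor$, and let $K_1,\dots,K_N$ be independent with the discrete law above. The number of $z\in\mathbb Z^N$ with $|z|^2=n$ is
$$\vartheta^Ne^{\lambda n}\Pr\{K_1^2+\dots+K_N^2=n\}.$$
The variables $K_i^2$ have mean v, finite variance and span 1. By the lattice local limit theorem [16], the probability is asymptotic to $(2\pi N\,\mathrm{Var}K_1^2)^{-1/2}$. The uniform law on these points has $\delta^\circ$ equal to the reciprocal of their number. Lemma 1 gives the bound for large N, and enlarging $C_v$ covers the remaining N. ■

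*Remark 3:* The N-dimensional version of the disc is the ball of radius $\sqrt{(N+2)v}$. For ε ≤ σ it contains a unit cube, so uniform noise on it has $\delta=(2\pi ev)^{-N/2}N^{O(1)}$. Poisson summation gives $\vartheta>\sqrt{\pi/\lambda}$, and hence $H(v)>\frac12\log(2\pi ev)$. For each fixed ε/σ ≤ 1, the ball therefore loses a factor exponential in N.

## VI. Numerical Results

Theorem 1 also certifies exact optimality at some coarse accuracies. In each row of Table I, the centered wall has n points and second moment 2vn, so $\delta_2^*\le1/n$. The choice w = 4v in (4) gives the matching lower bound. These values are computed directly from the formulas.

TABLE I: Exact Optima for Two Attributes

| σ²/ε² | Column heights | Second moment | G(4v) | $\delta_2^*$ | Disc of [1] |
|---|---|---|---|---|---|
| 1/2 | 2 | 1/2 | 1/2 | 1/2 | 0.637 |
| 1 | 2, 2 | 2 | 2 | 1/4 | 0.318 |
| 2 | 2, 3, 2 | 7 | 7 | 1/7 | 0.159 |
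| 3 | 3, 4, 3 | 15 | 15 | 1/10 | 0.106 |

## VII. Conclusion

We solved the two-attribute noise design problem of [1] exactly for all sufficiently small ε/σ, and up to an extra variance of ε²/8 for every ε. For fixed ε/σ, we also found the optimal exponential rate in the number of attributes.

The threshold $v_0$ comes from an equidistribution argument, and we have not made it explicit. We conjecture that $\delta_2^*=\beta(v)$ for every v > 0. The polynomial factor in Theorem 3 remains open, as does the best noise against an attacker with an informative prior.
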